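# Completeness of Optimistic AIXI for Near-Optimal Learning under Arbitrary Known Rewards

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Optimistic AIXI agent holds several priors and acts on the one that promises most. Earlier results give sufficient conditions for it to learn. We prove a converse for deterministic agents with finite alphabets, geometric discounting and known reward functions. Suppose that a countable class of stochastic environments admits, for each reward function and each $\varepsilon>0$, some policy that avoids sure ruin and is almost surely eventually $\varepsilon$-optimal. Then, for each $\varepsilon>0$, one finite set of priors gives the optimist this guarantee for all reward functions. We characterize these classes without reference to rewards or discounting. The converse fails for exact convergence to optimality, for a single prior, and for Hurwicz compromises between optimism and pessimism. Given a good on-policy predictor, we also transfer to an optimist the error bounds that ruin-avoiding agents achieve for all rewards. The cost is a factor exponential in the horizon for forward-looking decision rules in arbitrary environments, and it is polynomial in deterministic classes.

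**Keywords:** AIXI, Reinforcement Learning, Optimism, Completeness, Determinacy.

## 1 Introduction

The aim of this article is to find out which classes of environments an optimistic agent can learn, and whether another kind of agent could learn more. The Bayesian agent AIXI [Hut05] may give up exploring too early [Ors10], and the bias of its prior may last forever [LeH15]. Sunehag and Hutter [SH12a] responded by weakening the rationality axioms behind it. Their agent has a set of a priori environments and follows whichever currently promises the highest value. They show that it becomes optimal if the set is compact, every prior dominates the true environment, and at all late times some prior is optimistic about it. Their goal was to cover as many environments as possible. No deterministic agent covers all computable ones [LH11], so the natural target is every class that can be covered at all. Their theorem does not say when suitable priors exist.

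Other guarantees of this kind also rest on sufficient conditions. They cover finite and compact classes [SH12b, LHS13], classes generated by finitely many laws [SH15], and Markov models that can be learned by a learner who "knows what it knows" [BT02, LLWS11]. Randomized agents can be asymptotically optimal in every countable class [LLOH16, CCH19], but they may keep taking costly exploratory actions forever, whereas we ask that errors stop. There is also reason to doubt that optimism always suffices. It does not value information for its own sake, which makes it suboptimal in some structured bandits [LS17].

We show that optimism does suffice when the class must be learnable whatever the goal is. As in the betting axioms of [SH12a], beliefs are kept apart from payoffs. The environment produces observations, and the agent is told a reward function on histories. Competing policies must be *prudent*, meaning that they do not choose zero reward forever when a positive reward is guaranteed. Without this condition, an agent could stop making errors by ruining itself.

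In Section 2 we introduce the setting and two tools. In Section 3.1 we prove the main result, Theorem 1. If a countable class can be learned almost surely, to any positive tolerance, by a separate prudent policy for each reward function, then it can be learned to any positive tolerance by one optimist. The number of priors is bounded independently of the class. The priors satisfy the hypotheses of [SH12a], with dominance relaxed to absolute continuity and optimism relaxed by the tolerance. In this sense those hypotheses are necessary. Section 3.2 treats finite error bounds and positive failure probabilities in arbitrary environments. Section 3.3 treats deterministic classes, where we find the exact obstruction to learning a countable class and prove a polynomial error bound. Both error bounds assume a good on-policy predictor.

We know of no earlier theorem that derives the success of optimism in general environments from learnability alone. The closest analogue is the completeness of Bayesian mixtures for passive prediction [Rya10]. Several of our tools have precedents.

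- Lemma 1 adapts the explore-or-exploit argument of [BT02].
- Forcing actions by the threat of zero reward resembles the dogmatic priors of [LeH15].
- Our bets have the one-sided feedback of apple tasting [HLL00], and the ranks of Section 3.3 are related to the trees of [RSRT24].
- Infinite games and ordinal ranks characterize supervised learning rates in [BHM+21]. Our game arguments follow [Mar98, KMSW17].
- World models are read off the choices of already competent agents in [RABE25, Nay26]. Here the agent is still learning, and we must recover where it is in doubt.

## 2 Optimism and Bets

### 2.1 Agents

Fix a finite set $\mathcal A$ of at least two actions, a finite set $\mathcal O$ of observations, and $\gamma\in(0,1)$. A *history* is a string $h\in(\mathcal A\times\mathcal O)^*$ and $|h|$ is its number of steps. We write $h_t$ for the history after $t$ steps. A *trial* is a history followed by an action.

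An *environment* $\nu$ gives a distribution $\nu(\cdot|ha)$ on $\mathcal O$ for every trial. For a string $x$ continuing $h$, let $\nu(x|h)$ be the product of the probabilities of the observations in $x$. We write $\nu(h)$ when starting from the empty history. A *policy* $\pi$ maps histories to actions, and $\nu^\pi$ is the resulting law on infinite histories. Total variation distance is denoted by $d$.

A *reward function* $r$ maps histories to $[0,1]$. Rewards that are part of the observation are a special case. The values are
$$V^\pi_\nu(h)=(1-\gamma)\,\mathbb E_{\nu^\pi(\cdot|h)}\sum_{i\ge0}\gamma^i r(h_{|h|+i+1}),\qquad V^*_\nu=\max_\pi V^\pi_\nu ,$$
and $Q^*_\nu(h,a)$ is the best value among policies that start with $a$. The policy $\pi$ makes an *$\varepsilon$-error* at time $t$ in $\mu$ if $V^*_\mu(h_t)-V^\pi_\mu(h_t)>\varepsilon$.

**Definition 1 (Prudence).** *An action $a$ is ruinous at $h$ if $r$ vanishes on all histories extending $ha$. It is paid if $r(hao)>0$ for all $o$. A policy is prudent if it never takes a ruinous action when a paid one is available.*

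**Definition 2 (Optimist, after [SH12a]).** *Given a set $\Xi$ of environments, called priors, the optimist takes at each $h$ an action maximizing $\sup_{\rho\in\Xi}Q^*_\rho(h,a)$. We write $U(h)=\sup_{\rho\in\Xi}V^*_\rho(h)$.*

Optimists are prudent. Our results hold however they break ties.

### 2.2 From Doubts to Priors

Fix a reference environment $\xi$, an integer $H\ge1$ and $\eta\in(0,1)$. A *path* is a string $qo=a_1o_1\dots a_ko_k$ with $1\le k\le H$, where $o=o_k$. Let $P\ge H$ be the number of paths. Define
$$\Delta_\mu(h,qo)=\mu(q|h)\,\big[\mu(o|hq)-\xi(o|hq)\big].$$
This is the expected gain in $\mu$ from trying to reach the trial $hq$ and betting there on $o$ at the odds of $\xi$.

Let $F$ be a set of trials, thought of as those where $\xi$ is doubted.

**Definition 3 (Bad history).** *Given $F$, $\mu$ and $\pi$, a history $h$ is bad if one of the following holds.*

- (B1) $h\pi(h)\in F$.
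- (B2) $d\big(\mu(\cdot|h\pi(h)),\,\xi(\cdot|h\pi(h))\big)>\eta/4$.
- (B3) *Some path $qo$, whose first action is not $\pi(h)$, has $hq\notin F$ and $\Delta_\mu(h,qo)>\eta$.*

Let $n_T$ count the bad histories among $h_0,\dots,h_{T-1}$. Let $\beta(h)$ be the probability under $\mu^\pi(\cdot|h)$ that one of $h_{|h|},\dots,h_{|h|+H-1}$ is bad.

The *signature* of a trial $ga$ consists of $|g|\bmod H$, the last $\min(|g|,H-1)$ steps of $g$, and $a$. For each map $\phi$ from signatures to $\mathcal O$, define a prior $\xi_\phi$ as follows. Outside $F$ it equals $\xi$. At a trial in $F$, it outputs the value of $\phi$ on the signature with probability $1-\eta$, and otherwise follows $\xi$. These priors form a finite set $\Xi(F)$, whose size is bounded in terms of $H$, $|\mathcal A|$ and $|\mathcal O|$.

**Lemma 1 (Few bad histories give few errors).** *Given $\varepsilon\in(0,1)$, let $H$ be least with $\gamma^H\le\varepsilon/4$ and let $\eta=\varepsilon/(8P)$. For any $r$ and $\mu$, the optimist $\pi$ for $\Xi(F)$ satisfies the following.*

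1. *If $\beta(h)\le\eta$, then $V^*_\mu(h)-\varepsilon/2\le U(h)\le V^\pi_\mu(h)+\varepsilon/2$. In particular, there is no $\varepsilon$-error at $h$.*
2. *For $\delta\in(0,1)$, with probability at least $1-H\delta$ and for all $T$,*
$$\#\{t<T:\beta(h_t)>\eta\}\le \frac{2H}{\eta}\Big(n_{T+H}+\ln\frac1\delta\Big).$$

*Proof.* Suppose that $\beta(h)\le\eta$. We first show that
$$\Delta_\mu(h,qo)\le\eta\quad\text{for every path with } hq\notin F. \tag{1}$$
Follow $q$ from $h$. Let $g$ be the first history at which $\pi$ departs from $q$, or the last history on $q$ if it never does. Write $hq=gq'$. Then $\pi$ reaches $g$ with probability $\mu(g|h)$, and $\Delta_\mu(h,qo)=\mu(g|h)\Delta_\mu(g,q'o)$. If $g$ is bad, the first factor is at most $\beta(h)\le\eta$. Otherwise the second factor is at most $\eta$, because (B3) and (B2) fail. This proves (1).

Let $\rho$ equal $\mu$ on $F$ and $\xi$ elsewhere. Run a $\mu$-optimal policy for $H$ steps from $h$ in both $\mu$ and $\rho$, coupling the observations maximally. By (1), the runs separate with probability at most
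$$\sum_{q:\,hq\notin F}\mu(q|h)\,d\big(\mu(\cdot|hq),\xi(\cdot|hq)\big)=\sum_{qo:\,hq\notin F}\max\{\Delta_\mu(h,qo),0\}\le P\eta .$$

Working backwards through these $H$ steps, replace the law of $\rho$ at each trial in $F$ by a point mass on a best observation. The expected $H$-step return of the policy does not decrease. The trials involved have distinct signatures, so one $\phi$ makes all these choices. Making each choice with probability only $1-\eta$ costs at most $H\eta$. Hence
$$U(h)\ge V^*_\mu(h)-\gamma^H-P\eta-H\eta\ge V^*_\mu(h)-\varepsilon/2 .$$

Now let $g$ be a history that is not bad and let $a=\pi(g)$. All priors agree with $\xi$ at $ga$, and $U(g)=Q^*_{\xi_\phi}(g,a)$ for some $\phi$. Therefore
$$U(g)\le\sum_o\xi(o|ga)\big[(1-\gamma)r(gao)+\gamma U(gao)\big].$$
Since (B2) fails, $G=U-V^\pi_\mu$ satisfies $G(g)\le\eta+\gamma\sum_o\mu(o|ga)G(gao)$. Iterate this from $h$ until a bad history occurs or $H$ steps have passed. As $G\le1$, we get $G(h)\le H\eta+\beta(h)+\gamma^H\le\varepsilon/2$.

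For the second claim, let $Y_t$ indicate that one of $h_t,\dots,h_{t+H-1}$ is bad. Then $\mathbb E[e^{-Y_t}|h_t]\le e^{-\beta(h_t)/2}$. Along each residue class modulo $H$, the exponentials of the partial sums of $\beta(h_t)/2-Y_t$ thus form a supermartingale. By Ville's inequality it stays below $1/\delta$ with probability at least $1-\delta$. Summing over the $H$ classes gives $\sum_{t<T}\beta(h_t)\le2H(n_{T+H}+\ln\frac1\delta)$. □

### 2.3 Bets as Reward Functions

To find a suitable $F$ we offer bets to other agents. For any $H$ and $\eta$, let $L\ge H$ be least with $\gamma^L\le\eta/32$, and put
$$\kappa=(1-\gamma)\gamma^{H-1}/4,\qquad \varepsilon'=\kappa\eta/8. \tag{2}$$

**Definition 4 (Schedule).** *A schedule assigns to each history either a command, which is an action, or an offer $(qo,b)$. In an offer, $qo$ is a path and $b$ is an action different from the first action of $q$. Taking the first action of $q$ accepts the offer, and taking $b$ declines it. After acceptance, the remaining actions of $q$ must be commanded for as long as the observations agree with $q$. Offers along any history must be at least $L$ steps apart.*

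An action is *permitted* if it follows a command or answers an offer. A history is *obedient* if all its actions are permitted. The reward function of a schedule is zero on disobedient histories. On obedient ones it is $\frac12$ plus a quarter of the payments due at that step. An offer accepted at $h$, with a path of length $k$, causes two payments.

- A fee of $-\gamma^{H-1}\eta/2$ is due on the first step.
- If the trial $hq$ is reached and gives $o'$, then $\gamma^{H-k}\big(\mathbf 1[o'=o]-\xi(o|hq)\big)$ is due on that step.

Obedient rewards lie in $[\frac18,\frac34]$. At an obedient history, permitted actions are therefore paid and all others are ruinous. So every prudent policy obeys the schedule.

**Lemma 2 (Wrong answers are errors).** *Let a prudent policy meet the offer $(qo,b)$ at an obedient history $h$. It makes an $\varepsilon'$-error in $\mu$ if it accepts while $\Delta_\mu(h,qo)\le\eta/4$, or if it declines while $\Delta_\mu(h,qo)>\eta$.*

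*Proof.* All earlier bets have been settled. The value at $h$ of an obedient policy is
$$\tfrac12+\mathbf 1[\text{accept}]\,\kappa\big(\Delta_\mu(h,qo)-\eta/2\big)+Z,$$
where $Z$ comes from later offers. By their spacing, $|Z|\le\frac32\kappa\gamma^L/(1-\gamma^L)<\kappa\eta/8$. Giving the other answer and declining all later offers gains at least $\kappa\eta/4-|Z|>\varepsilon'$. □

A *type* is a triple $\tau=(qo,b,j)$ consisting of an offer and a residue $j$ modulo $L$. There are $J\le P|\mathcal A|L$ types. A *marking* for $\tau$ is a set $K_\tau$ of histories whose lengths are $j$ modulo $L$. Given one marking for each type, we will use
$$F=\{hq:\ \tau=(qo,b,j),\ h\in K_\tau\}. \tag{3}$$

## 3 Completeness of Optimism

### 3.1 Asymptotic Optimality

Let $\mathcal M$ be a countable class, and let $\xi(h)=\sum_{\nu\in\mathcal M}w_\nu\nu(h)$ with positive weights that sum to one. Its conditionals are arbitrary where $\xi(h)=0$. A policy *$\varepsilon$-learns* $\mathcal M$ if, in every $\mu\in\mathcal M$, it almost surely makes only finitely many $\varepsilon$-errors.

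We use the merging theorem [BD62]. It says that if $\mu^\sigma\ll\xi^\sigma$ for a policy $\sigma$, then $d(\mu^\sigma(\cdot|h_t),\xi^\sigma(\cdot|h_t))\to0$ with $\mu^\sigma$-probability one. It applies to every $\mu\in\mathcal M$.

**Theorem 1 (Completeness).** *For a countable class $\mathcal M$ the following are equivalent.*

- (a) *For every $\varepsilon>0$ and every reward function, some prudent policy $\varepsilon$-learns $\mathcal M$.*
- (b) *For all $H\ge1$ and $\eta\in(0,1)$ there is a set $F$ such that, for every $\mu\in\mathcal M$ and every policy, (B1) and (B3) almost surely occur only finitely often.*
- (c) *For every $\varepsilon>0$ there is a finite set $\Xi$ whose optimist $\varepsilon$-learns $\mathcal M$ for every reward function.*

*In (c), the size of $\Xi$ can be bounded in terms of $\varepsilon,\gamma,|\mathcal A|,|\mathcal O|$ alone. One can also arrange that $\mu^\sigma\ll\rho^\sigma$ for all $\mu\in\mathcal M$, $\rho\in\Xi$ and policies $\sigma$, and that the optimist almost surely has $U(h_t)\ge V^*_\mu(h_t)-\varepsilon$ for all large $t$.*

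Condition (b) involves neither rewards nor $\gamma$. So if (a) holds for one discount factor, then (c) holds for each.

The difficulty is that the policies in (a) need not have anything in common. We combine them by means of a game. The next lemma is the turn-based case of Martin's argument [Mar98]. We include the proof because we need deterministic strategies.

**Lemma 3 (Determinacy).** *Two players, Guide and Marker, play an infinite turn-based game with chance moves, full information and finitely many options at each move. Let $W$ be a Borel set of plays. Then Guide has a deterministic strategy giving $W$ probability at least $1/8$ against every opponent, or Marker has one giving $W$ probability at most $1/4$ against every opponent.*

*Proof.* Define an auxiliary game without chance. It carries a stake $v$, initially $1/8$. At a chance move with law $p$, Guide names rationals $u(o)\in[0,1]$ with $\sum_op(o)u(o)\ge v$. Marker then chooses an outcome $o$ with $u(o)>0$, and the stake becomes $u(o)$. Guide wins if the underlying play lies in $W$. In a Borel game of perfect information with countably many options at each move, one player has a winning strategy [Mar75].

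If Guide has one, she uses it in the real game until chance picks an outcome with $u(o)=0$. After that the stake stays at zero. The stake is a submartingale in $[0,1]$, so it remains positive forever with probability at least $1/8$. These plays lie in $W$.

Suppose that Marker has one. At a chance move, let $u^*(o)$ be the infimum of $u(o)$ over the legal $u$ that his strategy answers with $o$. Put $u^*(o)=1$ if there are none. Then $\sum_op(o)u^*(o)\le v$. Otherwise some legal $u$ would satisfy $u(o)<u^*(o)$ whenever $u(o)>0$, and it could have no answer.

If the $n$th chance move of the real game gives $o$, Marker pretends that Guide named some $u$, answered with $o$, such that $u(o)\le u^*(o)+2^{-n}/8$. If no $u$ is answered with $o$, he gives up and the stake stays at one. The expected stake never exceeds $1/4$, so he gives up with probability at most $1/4$. All other plays lie outside $W$. □

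*Proof of Theorem 1.* Optimists are prudent, so (c) implies (a).

Assume (b). We may take $\varepsilon<1$. Use $\Xi(F)$ with the parameters of Lemma 1. By merging, (B2) also occurs only finitely often. Letting $\delta\to0$ in Lemma 1 shows that almost surely $\beta(h_t)\le\eta$ for all large $t$. This gives (c) and the claim about $U$. On a history containing at most $n$ trials from $F$, we have $\xi_\phi(h)\ge\eta^nw_\mu\mu(h)$. The total number of such trials is $\mu^\sigma$-almost surely finite, so $\mu^\sigma\ll\xi_\phi^\sigma$.

It remains to derive (b) from (a). Fix $H$, $\eta$ and a type $\tau=(qo,b,j)$. Say that an infinite history *defeats* a marking if one of the following holds.

- (W1) Infinitely many marked prefixes are continued by $q$.
- (W2) For some $\nu\in\mathcal M$ with $\liminf_t\nu(h_t)/\xi(h_t)>0$, infinitely many unmarked prefixes $g$ of length $j$ modulo $L$ are continued by $b$ and have $\Delta_\nu(g,qo)>\eta$.

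Here $0/0=0$. Defeat is a Borel event, and it is unaffected by the marks on finitely many prefixes.

*Step 1. For each $h$ with $\xi(h)>0$, some marking $K^h$ is defeated with $\xi^\sigma(\cdot|h)$-probability at most $1/4$ under every policy $\sigma$.*

Consider the following game from $h$. At each history of length $j$ modulo $L$, Marker first announces whether it is marked. Guide chooses all actions, and observations are drawn from $\xi$. Let $W$ be the event that the announced marks are defeated. A deterministic strategy of Marker defines a marking, since the history determines his earlier announcements. By Lemma 3, it suffices to exclude a strategy of Guide that always wins with probability at least $1/8$.

We turn such a strategy into a schedule. First command the actions of $h$. From $h$ on, recursively attach to each obedient history a position of the game consistent with her strategy. Where no announcement is due, command her action. At a history $g$ where one is due, consider two statements.

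- (i) If $g$ is marked, she plays the actions of $q$ for as long as the observations agree with $q$.
- (ii) If $g$ is not marked, she plays $b$.

No further announcement intervenes in (i), since $L\ge H$. If both statements hold, offer $(qo,b)$, and regard $g$ as marked exactly if the offer is accepted. If (i) fails, regard $g$ as marked and command her action. If only (ii) fails, regard $g$ as unmarked and command her action. All remaining histories get arbitrary commands.

By construction, a marked history continued by $q$ is an accepted offer. An unmarked history of length $j$ modulo $L$ continued by $b$ is a declined offer.

Let $\pi$ be a prudent policy that $\varepsilon'$-learns $\mathcal M$ for this schedule, with $\varepsilon'$ from (2). Under $\xi$ it reaches $h$ with positive probability, and from there it defines a strategy of Marker. So (W1) or (W2) has positive $\xi^\pi$-probability.

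In the first case, (W1) has positive probability in some $\nu\in\mathcal M$. The trials $gq$ are actually performed, so merging gives $\Delta_\nu(g,qo)\le\eta/4$ at all but finitely many of these accepted offers.

In the second case, countability lets us fix one $\nu$ in (W2). The ratio $\nu(h_t)/\xi(h_t)$ converges $\xi^\pi$-almost surely to $d\nu^\pi/d\xi^\pi$. Hence the event also has positive $\nu^\pi$-probability.

In both cases, Lemma 2 gives infinitely many $\varepsilon'$-errors with positive probability in $\nu$. This contradiction completes Step 1.

*Step 2. Some marking $K_\tau$ is defeated with $\xi^\sigma$-probability zero under every $\sigma$.*

Let $f_h(g)=\sup_\sigma\xi^\sigma(K^h\text{ is defeated}\mid g)$. Begin with the marking for the empty history. While $K^h$ is in use, switch to $K^g$ at the first $g$ with $\xi(g)>0$ and $f_h(g)>1/2$. This rule depends only on the history, so it defines a marking $K_\tau$.

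Under any policy, the conditional probability of another switch after $h$ is at most $1/2$. Otherwise a policy that continues suitably from each switching point would defeat $K^h$ with probability above $1/4$. So there is almost surely a last switching point $h$. On the event that it is $h$, the conditional probability of defeating $K^h$ stays at most $1/2$ from then on. By Lévy's zero-one law, $K^h$ is almost surely not defeated on this event, and so neither is $K_\tau$. There are only countably many $h$, which proves the claim.

*Step 3. The set $F$ in (3) satisfies (b).*

Let $\mu\in\mathcal M$. Since $\mu^\sigma\ll\xi^\sigma$, with $\mu^\sigma$-probability one no $K_\tau$ is defeated and $\lim_t\mu(h_t)/\xi(h_t)>0$. There are finitely many types. Infinitely many occurrences of (B1) would therefore give (W1) for some type. Infinitely many occurrences of (B3) would give (W2) for some type, with $\nu=\mu$. □

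The following examples use $\mathcal A=\{a,b\}$ and $\mathcal O=\{0,1\}$. The first two show that the main alternatives to the design of [SH12a] are not complete.

*Example 1 (Partial optimism fails).* For any nonempty set of priors and $0\le\alpha<1$, let an agent rank policies at each history by the Hurwicz criterion $\alpha\sup_\rho V^\pi_\rho+(1-\alpha)\inf_\rho V^\pi_\rho$. This includes every Bayesian and every pessimist. In $\nu_0$ and $\nu_1$, action $b$ shows $0$, while $a$ shows $i$ in $\nu_i$. This class satisfies (b), with $F$ the trials that use $a$ for the first time.

Let $h^t=(b0)^t$ and let $p_i(t)=\alpha\sup_\rho\rho(i|h^ta)+(1-\alpha)\inf_\rho\rho(i|h^ta)$. Then $p_0(t)+p_1(t)\le2\theta$, where $\theta=\max(\alpha,\frac12)$. So for one $i$ we have $p_i(t)\le\theta$ at infinitely many times. Pay $(1+\theta)/2$ at every step except the first use of $a$. That step pays $1$ if it occurs at one of those times and shows $i$, and pays $0$ otherwise. The agent never plays $a$. In $\nu_i$ it loses at least $(1-\gamma)(1-\theta)/2$ infinitely often.

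*Example 2 (Optimism over the hypotheses fails).* Let $\mu$ always show $0$, and let $\nu_k$ show $1$ at step $k$ only, whatever the actions. This class satisfies (b) with $F=\emptyset$. Let $b$ pay $\frac12$ and let $a$ pay the observation. An agent that is optimistic over all unrefuted members of the class plays $a$ forever in $\mu$. Thus it matters that the priors may mix hypotheses.

*Example 3 (The tolerance is needed).* We give a class in which, for every reward function, a prudent policy has $V^*-V^\pi\to0$, while no optimist achieves this for all reward functions.

Let $\ell(t)\in\{2,3,\dots\}$ take each value infinitely often. Playing $a$ at time $t$, outside a corridor, opens a *corridor* of $\ell(t)$ steps that includes the present one. The environment $\mu$ always shows $0$. For $k\ge2$, the environment $\nu_k$ differs only by showing $1$ on the last step of each corridor of length $k$.

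Given $r$, use the following prudent policy. Until a $1$ appears, find the least $k$ such that no corridor of length $k$ has been opened and $V^*_{\nu_k}(h)>V^*_\mu(h)$. Act optimally for $\nu_k$, or for $\mu$ if there is no such $k$. After a $1$, act optimally for the identified environment.

The strict inequality persists along the $\nu_k$-optimal run until it opens a corridor of length $k$. It must open one, since otherwise it would earn the same in $\mu$. By induction, each $k$ is used only finitely often. An action chosen for $\nu_k$ loses at most $2\gamma^{k-1}$ in $Q^*_\mu$, so $V^*_\mu-V^\pi_\mu\to0$ in $\mu$. In $\nu_k$, either the environment is identified, or the run is the same as in $\mu$ and eventually $V^*_{\nu_k}\le V^*_\mu$. Hence the value gap vanishes throughout the class.

Now take any $\Xi$. Call a corridor opened after an all-zero history *hopeful* if, when it is traversed using $a$ throughout and only zeros have been seen, some prior gives the final $1$ probability above $\frac12$.

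Suppose that every all-zero history can be extended to a hopeful corridor. Under threat of zero reward forever, force a run through infinitely many of them, paying $\frac12$ per step. On each of their last steps let $a$ pay the observation, and also allow $b$, which pays $\frac12$ forever. The optimist always takes $a$, and loses at least $(1-\gamma)/2$ infinitely often in $\mu$.

Otherwise some all-zero history $g$, outside a corridor, has no such extension. Take $k>|g|+1$. Force the actions of $g$ and then $b$, paying $\frac12$ per step. After $g$, also allow one corridor of length $k$ to be traversed using $a$, with reward $\frac12$ forever afterwards. Its first step pays $\frac12-\gamma^{k-1}/8$. Its last step pays the observation if only zeros were seen before, and $\frac12$ otherwise. Every prior values this option below $\frac12$, so the optimist never takes it. In $\nu_k$ it loses $\frac38(1-\gamma)\gamma^{k-1}$ infinitely often.

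### 3.2 Error Bounds in Arbitrary Environments

Almost sure learning is a severe demand when noisy actions must be explored. We now allow failure with positive probability and drop countability. In exchange, we assume that the competing agent ignores payoffs that it can no longer obtain.

**Definition 5 (Decision rule).** *A forward-looking decision rule assigns to each reward function $r$ a prudent policy $\pi_r$, such that $\pi_r(h)$ depends only on $h$ and on the values of $r$ on proper extensions of $h$.*

No beliefs or further axioms are assumed. We say that $\xi$ makes an *$\varepsilon'$-misprediction* at a performed trial $ha$ if $d(\mu(\cdot|ha),\xi(\cdot|ha))>\varepsilon'$.

**Theorem 2 (An optimist matches every decision rule).** *Given $\varepsilon\in(0,1)$, take $H$ and $\eta$ from Lemma 1, take $\varepsilon'$ from (2), and let $C=2H(2J+1)/\eta$. For every forward-looking decision rule and every environment $\xi$, there is a finite set $\Xi$ with the following property.*

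*Let $\mu$ be any environment, $T\le\infty$, $N\ge0$ and $\delta\in(0,1)$. Suppose that in $\mu$, before time $T+H$,*

1. *for every $r$, the policy $\pi_r$ makes at most $N$ $\varepsilon'$-errors with probability at least $1-\delta$, and*
2. *under every policy, $\xi$ makes at most $N$ $\varepsilon'$-mispredictions with probability at least $1-\delta$.*

*Then for every $r$, with probability at least $1-C\delta$, the optimist for $\Xi$ makes at most $C(N+\ln\frac1\delta)$ $\varepsilon$-errors before time $T$.*

The same $\Xi$ serves all $\mu$, $T$, $N$ and $\delta$. For fixed $\gamma$ and alphabets, $C$ and $1/\varepsilon'$ are polynomial in $1/\varepsilon$. They are exponential in the horizon $H$.

The second assumption follows from the dominance condition $\xi\ge c\mu$ of [SH12a], with $N=(\varepsilon')^{-2}\ln(1/(c\delta^2))$. Indeed, if $d_i$ is the distance at the $i$th trial, then $\sqrt{\xi(h_t)/\mu(h_t)}\,\exp(\frac12\sum_{i\le t}d_i^2)$ is a supermartingale, and Ville's inequality applies.

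*Proof.* Fix a type $\tau=(qo,b,j)$. Consider schedules whose offers all equal $(qo,b)$ and occur at lengths $j$ modulo $L$. For an offer at an obedient history $h$, let $S_{\rm acc}$ be the part of the schedule after acceptance and $S_{\rm dec}$ the part after declining. These two parts determine all rewards on proper extensions of $h$. Together with $h$, they therefore determine the answer of the rule.

Put $h$ in $K_\tau$ if there is an $S_{\rm dec}$ for which the rule accepts whatever $S_{\rm acc}$ is. If $h\notin K_\tau$, then for every $S_{\rm dec}$ there is an $S_{\rm acc}$ for which it declines. Define $F$ by (3) and let $\Xi=\Xi(F)$.

Let $\sigma$ be the optimist's policy for some reward function, and first let $T<\infty$. For each type we build two schedules under which the rule follows $\sigma$. On histories consistent with $\sigma$, both command $\sigma$ except at the offers described below. Unspecified histories get arbitrary commands.

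The schedule $S^+_\tau$ makes an offer at each marked history consistent with $\sigma$ from which $\sigma$ plays $q$ for as long as the observations agree. Behind $b$ it places the witnessing $S_{\rm dec}$. The rule accepts all these offers.

The schedule $S^-_\tau$ makes an offer at each unmarked history $h$ consistent with $\sigma$ such that $|h|\equiv j \pmod L$, $|h|<T+H$ and $\sigma(h)=b$. Treat these offers in order of decreasing length. When $h$ is treated, its $S_{\rm dec}$ is already fixed, and we choose an $S_{\rm acc}$ that makes the rule decline. Later choices do not affect extensions of $h$. So the rule declines all these offers.

Under each of the $2J$ schedules, the history has law $\mu^\sigma$. With probability at least $1-(2J+1)\delta$, before time $T+H$ it therefore contains at most $N$ mispredictions and at most $N$ errors of the rule for each schedule. We charge every bad history $h_t$ of $\sigma$, with $t<T+H$, to one of these.

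- An occurrence of (B2) is a misprediction, since $\varepsilon'\le\eta/4$.
- If (B1) holds but (B2) does not, then $h_t\sigma(h_t)=hq$ for some $\tau$ and $h\in K_\tau$. The rule accepts at $h$ in $S^+_\tau$ although $\Delta_\mu(h,qo)\le\eta/4$. This is an error by Lemma 2, and $(\tau,h)$ determines $t$.
- If (B3) holds with the path $qo$, then $h_t$ is unmarked for $\tau=(qo,\sigma(h_t),t\bmod L)$. The rule declines at $h_t$ in $S^-_\tau$, which is an error by Lemma 2.

Hence $n_{T+H}\le(2J+1)N$, and Lemma 1 gives the bound. The case $T=\infty$ follows by letting $T$ grow. □

### 3.3 Deterministic Classes

Let $\mathcal M$ now consist of deterministic environments. Fix $H$, a deterministic environment $\rho$ and a width $m\in\{1,2,\dots,\infty\}$.

**Definition 6 (Teeth).** *Let $\nu\in\mathcal M$ produce the infinite history $\omega$, and let $X$ be a set of histories. A prefix $g$ of $\omega$ has a tooth in $X$ if some path $qo$, whose first action differs from the next action of $\omega$, satisfies*
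$$\rho(qo|g)=1,\qquad\nu(qo|g)=0,\qquad gqo\in X.$$
*The set $\partial X$ consists of those $h$ for which there are $\nu$ and $\omega$, with $\omega$ extending $h$, such that at least $m$ prefixes $g$ with $|g|\ge|h|$ have a tooth in $X$.*

The operator $\partial$ is monotone, and $\partial X$ is closed under prefixes. Given a prefix-closed $X_0\supseteq\partial X_0$, put $X_{\alpha+1}=\partial X_\alpha$ and take intersections at limit ordinals. If the sequence reaches $\emptyset$, the *rank* of $h\in X_0$ is the largest $\alpha$ with $h\in X_\alpha$. Other histories have rank $-1$. Ranks do not increase along a history. A trial is *dropping* if the observation of $\rho$ there lowers the rank.

**Theorem 3 (The only obstruction).** *A countable deterministic class fails the conditions of Theorem 1 if and only if, for some $\mu\in\mathcal M$ and some $H$, a nonempty set $X$ of histories produced by $\mu$ satisfies $X\subseteq\partial X$. Here $\rho=\mu$ and $m=\infty$.*

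*Proof.* Suppose that $X$ exists and that $F$ satisfies (b) for $H$ and $\eta=\frac13$. Take $h\in X$ with its $\nu$ and $\omega$. The teeth are produced by $\mu$, so $\mu$ also produces $\omega$. On a tooth at $g$, let $gq'$ be the first trial where $\mu$ and $\nu$ differ. One of their two observations, say $o'$, has $\xi$-probability at most $\frac12$. So $\Delta_\mu(g,q'o')\ge\frac12$ or $\Delta_\nu(g,q'o')\ge\frac12$.

By (b), applied to both environments, $gq'\in F$ for all late teeth. Thus $h$ has an extension in $X$ containing a further trial from $F$. Repeating this gives an infinite history of $\mu$ with infinitely many such trials, contrary to (b).

Conversely, suppose that there is no such $X$, and fix $H$. For each $\mu$, start from the set $X_0$ of its histories. The sequence must reach $\emptyset$, so $\mu$ has a rank function. Enumerate $\mathcal M$, and call $ga$ dropping if it is so for the first environment that produces $g$. Let $F$ consist of the trials that are dropping or come fewer than $H$ steps after a dropping trial.

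Let the true environment $\nu_0\in\mathcal M$ produce $\omega$. The first consistent environment is eventually a fixed $\mu$, and its rank is eventually a fixed $\alpha$. So (B1) occurs only finitely often.

Consider any $\nu$ that produces $\omega$. From all sufficiently late prefixes $g$, it agrees with $\mu$ on every run of at most $H$ steps that leaves $\omega$ at $g$ and contains no dropping trial. Otherwise infinitely many prefixes of rank $\alpha$ would have teeth in $X_\alpha$, which would put them in $X_{\alpha+1}$.

Now consider the paths $qo$ that leave $\omega$ at $g$ and have $gq\notin F$ and $\nu_0(qo|g)=1$. Each fixed $\nu\in\mathcal M$ is eventually either inconsistent with $g$ or in agreement with $\nu_0$ on all these paths. The total weight of the remaining environments tends to zero, while $\xi(gq)\ge w_{\nu_0}$. Hence $\xi(o|gq)\to1$ uniformly over these paths, and (B3) occurs only finitely often. □

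*Example 4.* Let $\mu$ always show $0$, and let $\nu_k$ show $1$ exactly when $a$ is played after time $k$. The set of all histories of $\mu$ satisfies $X\subseteq\partial X$ with $H=1$. This is the pattern behind the impossibility result of [LH11]: however much has been explored, an unrefuted rival promises more. By Theorem 3, every countable deterministic class that fails (a) contains a version of it.

With finite width, the same ranks give a polynomial bound. It does not depend on the sizes of the class or the alphabets, and the competing policies need not be forward-looking.

**Theorem 4 (Polynomial completeness).** *Let $\mathcal M$ be any deterministic class, $\varepsilon\in(0,1)$ and $N\in\mathbb N$. Suppose that a deterministic $\xi$ mispredicts at most $N$ observations on every history produced by a member of $\mathcal M$. Suppose also that, for every reward function, some prudent policy makes at most $N$ errors of size exceeding $(1-\gamma)\varepsilon/256$ in every $\mu\in\mathcal M$.*

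*Then there is a finite $\Xi$ whose optimist makes at most $2L^2(N+2)^2$ $\varepsilon$-errors for every reward function and every $\mu\in\mathcal M$. Here $L$ is least with $\gamma^L\le\min(\varepsilon/4,1/64)$.*

*Proof.* Take $H$ from Lemma 1. We use Lemma 2 with $\eta=\frac12$, which gives the stated $L$ and $\varepsilon'>(1-\gamma)\varepsilon/256$. Let $\rho=\xi$ and $m=(N+2)L$, and let $X_0$ be the set of histories produced by members of $\mathcal M$.

Suppose that the empty history lies in $X_{N+1}$. We build a schedule in $N+1$ stages. At $h\in X_{i+1}$, take the corresponding $\nu$ and $\omega$. Select $N+1$ teeth in $X_i$, at least $L$ steps from each other and from $h$. Command the actions of $\omega$, but at each selected tooth offer the bet on the observation of $\nu$ at the first trial of the tooth where $\nu$ and $\xi$ differ. Declining continues along $\omega$. After acceptance, command the rest of the tooth and begin the next stage at its end.

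Run a prudent policy, with observations following $\omega$ and the accepted teeth. If it declines all offers of some stage, it makes $N+1$ errors in that stage's $\nu$, since each offer has $\Delta_\nu=1$. Otherwise it accepts $N+1$ offers on a history in $X_0$. In an environment $\mu\in\mathcal M$ that produces this history, each has $\Delta_\mu=0$, which again gives $N+1$ errors. This contradicts the hypothesis, so all ranks are at most $N$.

Let $F$ consist of the trials that are dropping or come fewer than $H$ steps after a dropping trial. Use $\Xi(F)$ with the parameters of Lemma 1. A run in $\mu\in\mathcal M$ contains at most $2N$ dropping trials, since each one lowers the rank or is mispredicted. So (B1) occurs at most $2NH$ times, and (B2) at most $N$ times.

Suppose that (B3) holds at a history $g$ of rank $i$. Cut its path at the first trial where $\mu$ and $\xi$ differ, and append the observation of $\xi$. No trial on this path is dropping, so it is a tooth in $X_i$ for $\nu=\mu$. Fewer than $m$ such $g$ have rank $i$, since otherwise the first would lie in $X_{i+1}$.

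The run thus has at most $2NH+N+(N+1)m\le2L(N+2)^2$ bad histories. As $\mu$ is deterministic, each of them makes $\beta(h_t)$ nonzero at no more than $H\le L$ times. The first part of Lemma 1 completes the proof. □

## 4 Conclusions

Optimistic AIXI was proposed as a way to enlarge the class of environments that a rational agent can learn. For countable classes, when learning must succeed for every known reward function and to any fixed positive tolerance, it reaches everything that prudent deterministic agents can reach. Its priors can be taken to be a Bayesian mixture, altered on a set of trials that any policy almost surely meets only finitely often. A single prior, partial optimism in the sense of Hurwicz, and optimism over the unrefuted hypotheses all fall short of this.

These are existence results. We do not claim that the priors are computable, and their number can be very large. We also make no claim about classes that are learnable only for one particular reward function. It remains open whether the factor in Theorem 2 can be made polynomial in the horizon for arbitrary stochastic environments.
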